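# The Value of Unlabeled Data in Online Learning: A Classification of Finite Prediction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chase, Hanneke, Moran and Shafer (2025) proved that in online binary classification, seeing the instances in advance reduces a mistake bound of $d$ to $\Theta(\sqrt d)$ at best. We study the same question for all prediction problems with finitely many labels. For finite losses we prove a dichotomy: the answer is $\Theta(\sqrt d)$ if each prediction is correct for at most one label, and $\Theta(\log d)$ in every other case. Unlabeled data can therefore help exponentially, already for top-2 prediction among three labels.

We then allow labels that must never be missed, as in learning with one-sided error. The problems fall into six regimes, which can be read off the loss table, and the exact rates $d$, $\sqrt d$, $d^{1/3}$, $\log d$, $\log\log d$ and $1$ all occur. We determine the rate of every problem outside one explicit subfamily, where we place it between $\log\log d$ and $\sqrt{\log d}$. In the last regime, a class with four labels has no finite mistake bound, yet can be learned with one mistake when the instances are known in advance.

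## 1 Introduction

An online learner is uncertain about two things: which instances will arrive, and how they will be labeled. The transductive model of Ben-David, Kushilevitz and Mansour [BKM95, BKM97] removes the first uncertainty by announcing the instances before the game starts. Comparing it with the standard model of Littlestone [Lit88] measures what unlabeled data is worth.

For binary classification, this comparison took thirty years to complete. Suppose a class has standard mistake bound $d$. The lower bound on its transductive mistake bound rose from $\log\log d$ [BKM95] to $\sqrt{\log d}$ [BKM97] and then to $\log d$ [HMS23]. Chase, Hanneke, Moran and Shafer [CHMS25] finally proved a bound of order $\sqrt d$ and showed that it is attained.

Many prediction tasks have a different loss. A learner may output a short list of labels, or a grade that need only be approximately right. Some labels, such as a dangerous diagnosis, may be too important ever to miss.

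**Question 1.** *Is the quadratic gap a general law of online learning, or is it particular to binary classification?*

A full answer should cover all losses at once.

**Question 2.** *For a given prediction problem, how small can the transductive mistake bound be when the standard mistake bound is at least $d$? Which functions of $d$ arise, and what decides between them?*

We find that the quadratic gap is the smallest one possible: in every problem where unlabeled data helps at all, it can help at least quadratically. Apart from single-label classification, it can then help strictly more.

### 1.1 Setting: Finite Prediction Problems

A *prediction problem* is a triple $P=(\mathcal Y,\mathcal A,\mathcal C)$. Here $\mathcal Y$ is a finite set of labels and $\mathcal A\subseteq 2^{\mathcal Y}$ is the set of predictions. Each prediction is identified with the set of labels for which it is correct. Labels in $\mathcal C\subseteq\mathcal Y$ are *critical*, and the others are *ordinary*. The loss is

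$$
\ell(a,y)=\begin{cases}0 & y\in a,\\ 1 & y\notin a,\ y\text{ ordinary},\\ \infty & y\notin a,\ y\text{ critical}.\end{cases}
$$

We assume that every label belongs to some prediction, that some prediction contains $\mathcal C$, and that $\mathcal Y\notin\mathcal A$. Fix a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$.

> **Standard game.** In each round $t=1,\dots,n$, the adversary shows $x_t$, the learner picks $a_t\in\mathcal A$, and the adversary reveals $y_t$. Some $h\in\mathcal H$ must agree with all revealed labels.
>
> **Transductive game.** The same, except that the adversary announces $x_1,\dots,x_n$ before the first round.

Let $M_{\rm std}(\mathcal H)$ and $M_{\rm tr}(\mathcal H)$ be the minimax total losses of deterministic learners, with a supremum over $n$. The *rate* of $P$ is

$$
g_P(d)=\min\{M_{\rm tr}(\mathcal H): M_{\rm std}(\mathcal H)\ge d\},
$$

where the minimum ranges over all domains and classes. Constants in asymptotic notation depend only on $P$.

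The case $\mathcal C=\varnothing$ covers every finite table of nonnegative losses in which each label has a zero-loss prediction. Indeed, rounding the positive entries to $1$ changes both game values by constant factors. Randomization also changes only constants, since a learner can play its most likely prediction at the cost of a factor $|\mathcal A|$.

### 1.2 Main Results

A set of labels is *covered* if it is contained in a prediction. Labels $y,y'$ are *compatible* if $\{y,y'\}$ is covered. In particular, each label is compatible with itself.

**Theorem 1 (Dichotomy for finite losses).** *Suppose $\mathcal C=\varnothing$. If no two distinct labels are compatible, then $g_P(d)=\Theta(\sqrt d)$. Otherwise $g_P(d)=\Theta(\log d)$.*

The exponential gap thus holds for top-$k$ prediction with $k\ge2$, for ordinal regression with a tolerance, and for learning with several correct answers.

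To treat critical labels, call a minimal uncovered set a *conflict*. Its ordinary labels are its *branches*, and its critical labels are its *guards*. Every conflict has a branch, because $\mathcal C$ is covered. A *fork* is a conflict with at least two branches.

**Theorem 2 (Classification).** *The rate of $P$ is given by the first line below whose condition holds.*

| | Condition | $g_P(d)$ |
|---|---|---|
| 1 | There is no fork | $d$ |
| 2 | No two distinct labels are compatible | $\Theta(\sqrt d)$ |
| 3 | No label is compatible with two distinct ordinary labels | $\Theta(d^{1/3})$ |
| 4 | No fork has a guard | $\Theta(\log d)$ |
| 5 | Every fork has at most one guard | $\Omega(\log\log d)$ and $O(\sqrt{\log d})$ |
| 6 | Some fork has at least two guards | $1$ |

*In line 5 the rate is $\Theta(\log\log d)$ whenever the guard of some fork is compatible with at least three ordinary labels. In line 1, $M_{\rm tr}=M_{\rm std}$ for every class. In line 6, some class has $M_{\rm tr}=1$ and $M_{\rm std}=\infty$.*

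All six exact rates occur with at most four labels.

| Problem | Rate |
|---|---|
| Binary classification with one-sided error | $d$ |
| Binary or multiclass classification | $\sqrt d$ |
| Predictions $\{0,w\}$ and $\{1\}$, with $w$ critical | $d^{1/3}$ |
| Top 2 of 3 labels | $\log d$ |
| Top 2 of 4 labels, one of them critical | $\log\log d$ |
| Top 3 of 4 labels, two of them critical | $1$ |

The theorem also shows that a saving larger than doubly exponential must be unbounded.

We do not determine the exact rate for the remaining problems in line 5. Among top-$k$ problems there is just one of these: top 2 of 3 labels, one of them critical.

### 1.3 Related Works

The closest work is [CHMS25]. Line 2 is essentially their theorem. We use their upper bound as a black box, and Claim 6.3(b) adapts their adversary, which builds on [HMS23]. We also borrow their plan of placing random labels off the paths of a tree and switching to Halving once few hypotheses remain.

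Transductive learning has been studied for many labels [HMS23, HRSS24, HW26] and for lists [HS25]. Those works describe how the loss grows with the horizon. To our knowledge, none determines $g_P$ for a finite problem other than binary classification. An unbounded gap with *infinitely* many labels appears in [HMS23], where a single label names the target.

Our conflict trees are a variant of the mistake trees used for classification [Lit88], lists [MSTY23] and abstention [ZC16]. Unequal costs for the two kinds of binary mistakes are studied in [HLL00], and multiple correct answers in [PMB26]. Lemma 5.1 is a form of the pigeonhole principle for trees [Hod97]. The fact that large sets of leaves branch fully is related to the density results of [PST12].

## 2 Technical Overview

### 2.1 Conflict Trees

A standard adversary walks down a tree of conflicts. At each node the learner must cover the guards, and so it must omit a branch. The adversary answers with that branch.

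A transductive adversary has to announce instances for all the branches it might take. Most of these lie off the path actually taken, but their labels are still revealed. The rate depends on how much harm these extra labels can do to the adversary.

### 2.2 Proof Ideas for the Lower Bounds

We measure a set of hypotheses by a subadditive *gauge* $\mu$. The adversary can force a mistake while keeping half of the gauge, and can answer any other instance while keeping a constant fraction. Forcing $m$ mistakes takes $2^{O(m)}$ instances, so $m$ can be of order $\log\log\mu$.

For a fork without guards, a tree of depth $d$ has gauge $2^{\Omega(d)}$. With one guard, a particular hypothesis must survive at each node, and the gauge is only $d$. This gives the bounds $\log d$ and $\log\log d$.

### 2.3 Proof Ideas for the Upper Bounds

Two compatible labels convey a bit to the learner at no cost. If off-path labels are random bits of this kind, $O(d)$ instances nearly identify the target. The learner can get through those instances with $O(\log d)$ mistakes.

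With one guard, it is enough to learn which *levels* of the tree still have surviving guards. That requires only $O(\log d)$ bits, and leads to $O(\log\log d)$ mistakes. The adversary can try to withhold these bits by reusing one level, or by presenting instances along one path. We arrange the labels so that every level and every path costs the learner only $O(1)$ mistakes.

With two guards, the hypotheses that supply them can be made to disagree on every off-path instance. A single such instance then disables the fork.

### 2.4 Some Intuition for the Quantity $d^{1/3}$

In line 3, free bits are available only through a critical label, and the mere possibility of that label can force a mistake. Suppose we cut the tree into layers of height $\Delta$ and use only ordinary labels inside each block of a layer. The learner pays once per layer, for a total of $d/\Delta$. The free bits ensure that it faces a full binary problem in only $O(1)$ blocks, at cost $\sqrt\Delta$ each. The two terms balance at $\Delta=d^{2/3}$.

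## 3 Directions for Future Work

1. What is the rate of top-2 prediction among three labels, one of them critical?
2. Does Theorem 1 survive if the learner is told only whether it was correct?
3. Which further rates arise when arbitrary prediction–label pairs may be forbidden?

## 4 Organization

Section 5 develops conflict trees. Sections 6 and 7 prove the lower and upper bounds. Section 8 deduces Theorems 1 and 2.

## 5 Preliminaries

### 5.1 Basic Notation

Logarithms are to base 2. For a family $S$ of hypotheses, $S_{x\to y}$ is the subfamily that labels $x$ by $y$. For strings, $v\prec u$ means that $v$ is a proper prefix of $u$. Two strings are *comparable* if one is a prefix of the other.

Restricting the class or the domain cannot increase either game value. We assume that transductive sequences have no repetitions, since a repeated instance can be predicted without loss.

We repeatedly use the following *forcing move*. Suppose the hypotheses consistent with the history realize every label of a conflict on the current instance. The prediction omits one of these labels, and the adversary answers with it. Either the loss is infinite, or the learner makes a mistake and the answer is a branch.

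### 5.2 Trees

In a finite rooted tree, let $T_c$ be the set of nodes at or below $c$. For a set $S$ of internal nodes, define $\operatorname{rk}(\varnothing)=0$ and otherwise

$$
\operatorname{rk}(S)=1+\max_{u\in S}\ \min_{c\text{ child of }u}\operatorname{rk}(S\cap T_c).
$$

This function is monotone.

**Lemma 5.1.** $\operatorname{rk}(S\cup S')\le\operatorname{rk}(S)+\operatorname{rk}(S')$.

*Proof.* Use induction on $|S\cup S'|$. Let $u$ attain the maximum for $S\cup S'$, and say $u\in S$. Let $c$ be the child of $u$ minimizing $\operatorname{rk}(S\cap T_c)$. Then

$$
\operatorname{rk}(S\cup S')\le 1+\operatorname{rk}(S\cap T_c)+\operatorname{rk}(S'\cap T_c)\le \operatorname{rk}(S)+\operatorname{rk}(S').\qquad\square
$$

### 5.3 Conflict Trees

**Definition 5.2.** A *conflict tree* of depth $d$ for $\mathcal H$ is a rooted tree with all leaves at depth $d$. Each internal node $u$ carries an instance $x_u$ and a conflict $N_u$, and has one child for each branch of $N_u$. Let $\mathcal H_u$ be the set of hypotheses that agree with the instance–branch pairs on the path to $u$. We require that:

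- every $\mathcal H_u$ is nonempty;
- for each guard $w$ of $N_u$, some $h\in\mathcal H_u$ has $h(x_u)=w$.

The tree is an *$N$-tree* if every $N_u$ equals $N$.

**Lemma 5.3.** *A conflict tree of depth $d$ exists if and only if $M_{\rm std}(\mathcal H)\ge d$. In that case there is an $N$-tree of depth at least $d/K$ for some $N$, where $K$ is the number of conflicts.*

*Proof.* Given a tree, the adversary walks down it with forcing moves.

Conversely, let $r(V)$ be the largest depth of a conflict tree for $V$, and suppose $r(\mathcal H)<d$. Given the version space $V$ and an instance $x$, consider the set consisting of

- the critical labels realized by $V$ on $x$, and
- the ordinary labels $y$ realized by $V$ on $x$ for which $r(V_{x\to y})=r(V)$.

This set contains no conflict, since otherwise $V$ would have a tree of depth $r(V)+1$. So it is covered. A learner that covers it never misses a critical label, and each of its mistakes decreases $r$. Hence $M_{\rm std}(\mathcal H)<d$.

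Finally, the internal nodes of a tree of depth $d$ have rank $d$. By Lemma 5.1, the nodes carrying some conflict $N$ have rank at least $d/K$. Unfolding the definition of rank gives the $N$-tree. $\square$

## 6 Lower Bounds

### 6.1 Statement

**Theorem 6.1.** *Suppose $\mathcal H$ has an $N$-tree of depth $D$.*

1. *If $N$ has one branch, then $M_{\rm tr}(\mathcal H)\ge D$.*
2. *If $N$ is a fork without guards, then $M_{\rm tr}(\mathcal H)=\Omega(\log D)$.*
3. *If $N$ is a fork with one guard, then $M_{\rm tr}(\mathcal H)=\Omega(\log\log D)$.*
4. *If $N$ is a fork without guards, and no two distinct labels taken by $\mathcal H$ are compatible, then $M_{\rm tr}(\mathcal H)=\Omega(\sqrt D)$.*
5. *If $N$ is a fork without guards, and no label is compatible with two distinct ordinary labels, then $M_{\rm tr}(\mathcal H)=\Omega(D^{1/3})$.*

### 6.2 Analysis of the Adversary

Fix a fork $N$ with set of branches $F$.

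**Definition 6.2.** A *gauge* on a finite indexed family $S_0$ of hypotheses from $\mathcal H$ is a monotone, subadditive function $\mu$ on its subfamilies, with $\mu(\varnothing)=0$ and the following property. Whenever $\mu(S)>1$, there is a *splitting instance* $x$ on which $S$ realizes every guard of $N$, and

$$
\mu(S_{x\to f})\ge\mu(S)/2\qquad\text{for all }f\in F.
$$

**Claim 6.3.** *Let $\mu$ be a gauge. Then $M_{\rm tr}(\mathcal H)\ge m$ in each of the following cases:*

*(a) $\mu(S_0)>|\mathcal Y|^{|F|^m}$;*

*(b) no two distinct labels taken by $\mathcal H$ are compatible, and $\mu(S_0)>2\,(2^{m+1}|\mathcal Y|)^m$.*

*Proof.* We build the sequence while maintaining a collection of *cells*. A cell is a subfamily whose members agree on the sequence so far, together with a counter. Initially the only cell is $S_0$, with counter $0$. As long as some cell has counter below $m$, we choose such a cell and append a splitting instance $x$ for it.

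(a) Replace the chosen cell $S$ by the cells $S_{x\to f}$ for $f\in F$, each with its counter increased by one. Replace every other cell by its part of largest gauge under the labeling of $x$.

There are fewer than $|F|^m$ steps, and each step divides the gauge of a cell by at most $|\mathcal Y|$. All gauges therefore stay above $1$, and the construction completes.

During play, the adversary follows one cell. When that cell is not split, it answers with the label of the retained part. When the cell is split, it makes a forcing move. Unless the loss becomes infinite, this happens $m$ times.

(b) Put $\varepsilon=2^{-m-1}/|\mathcal Y|$. At each step, treat every cell $S$ with counter below $m$ as follows.

- If two labels of $x$ give parts of gauge at least $\varepsilon\mu(S)$, replace $S$ by two such parts and increase their counters.
- Otherwise keep the largest part. By subadditivity, its gauge is at least $(1-2^{-m-1})\mu(S)$.

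The chosen cell is always split, so there are fewer than $2^m$ steps. Every cell consequently has gauge at least

$$
\varepsilon^m(1-2^{-m-1})^{2^m}\mu(S_0)\ge\varepsilon^m\mu(S_0)/2>1.
$$

The two labels at each split are incompatible, so the adversary forces a loss there. After $m$ splits it continues with any consistent hypothesis. $\square$

**Claim 6.4.** *An $N$-tree of depth $D$ yields a gauge with $\mu(S_0)=2^{\Omega(D)}$ if $N$ has no guard, and a gauge with $\mu(S_0)=D$ if $N$ has one guard.*

*Proof.* Suppose there is no guard. Choose one hypothesis for each leaf, and identify it with that leaf. Put $\rho=|F|-\tfrac12$ and

$$
\mu(S)=\max_u\ \rho^{|u|-D}\,|S\cap T_u|,
$$

where $|u|$ is the depth of $u$. This function is monotone and subadditive, and $\mu(S_0)\ge(|F|/\rho)^D$.

If $\mu(S)>1$, a maximizing node $u$ is internal. Let $n=|S\cap T_u|$. By maximality, each child of $u$ has at most $n/\rho$ members of $S$ below it. So each child has at least

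$$
n-(|F|-1)\,n/\rho=n/(2\rho)
$$

members below it. This gives $\mu(S_{x_u\to f})\ge\mu(S)/2$ for every $f\in F$.

Now suppose there is one guard $w$. For each internal node $u$, choose $h_u\in\mathcal H_u$ with $h_u(x_u)=w$, and identify it with $u$. Take $\mu=\operatorname{rk}$, which is subadditive by Lemma 5.1.

Let $\operatorname{rk}(S)=r\ge2$, and let $u\in S$ attain the maximum in the definition of rank. Then $h_u$ realizes the guard on $x_u$, and each $S_{x_u\to f}$ has rank at least $r-1\ge r/2$. $\square$

### 6.3 Proof

*Proof of Theorem 6.1.* In item 1 the tree is a path, so the adversary can announce its instances in advance. Items 2 and 3 follow from Claims 6.3(a) and 6.4. Item 4 follows from Claims 6.3(b) and 6.4.

For item 5, distinct ordinary labels are incompatible, so $N$ consists of two of them. Put $\Delta=\lceil D^{2/3}\rceil$. Call a node $u$ of depth at most $D-\Delta$ *clean* if no member of $\mathcal H_u$ takes a critical label on an instance in the first $\Delta$ levels of $T_u$.

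If there is a clean node $u$, restrict $\mathcal H_u$ to those instances. Item 4 gives $\Omega(\sqrt\Delta)$ mistakes.

Otherwise, start at the root and repeat the following step. At the current node $u$, find a node $v$ in the first $\Delta$ levels of $T_u$, and $h\in\mathcal H_u$, such that $w=h(x_v)$ is critical. Some branch $y$ of $N$ is incompatible with $w$. Append $(x_v,y)$ to the sequence and move to the $y$-child of $v$.

This produces a fixed realizable sequence of length at least $\lfloor D/\Delta\rfloor$. When $x_v$ arrives, $h$ is still consistent with the history. The learner must therefore cover $w$, and so it misses $y$. Both cases give $\Omega(D^{1/3})$. $\square$

## 7 Upper Bounds

### 7.1 Statement

We use one result from the literature.

**Theorem 7.1 ([CHMS25]).** *For every sufficiently large $e$, there is a binary class on $2^e-1$ instances with Littlestone dimension $e$ and transductive mistake bound $O(\sqrt e)$.*

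By keeping one hypothesis for each leaf of a shattered tree, we may assume that this class has $2^e$ members.

**Theorem 7.2.**

1. *If there is a fork without guards, and some label is compatible with two distinct ordinary labels, then $g_P(d)=O(\log d)$.*
2. *If some two ordinary labels are incompatible, and some two distinct labels are compatible, then $g_P(d)=O(d^{1/3})$.*
3. *If some fork has exactly one guard, then $g_P(d)=O(\sqrt{\log d})$. If that guard is compatible with three ordinary labels, then $g_P(d)=O(\log\log d)$.*
4. *If some fork has at least two guards, then some class has $M_{\rm std}=\infty$ and $M_{\rm tr}\le1$.*

The first two items use the following lemma.

**Lemma 7.3.** *Consider a partly filled table of labels with at most $2^L$ rows and at most $2^L$ columns. Let $p\ne q$ be labels, and let $n>4L+2\log|\mathcal Y|$ be an integer. The blank entries can be filled with $p$ and $q$ so that the following holds. If $U$ is a set of $n$ columns in which every row originally had at least $n/2$ blanks, then each pattern on $U$ is shared by fewer than $n$ rows.*

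*Proof.* Fill the blanks independently and uniformly. Take a union bound over $U$, the $n$ rows and the pattern. The probability of failure is at most $2^{2Ln}|\mathcal Y|^n2^{-n^2/2}<1$. $\square$

### 7.2 Proof of Item 1: An Exponential Gap

We first find a fork $F$ without guards, labels $p\ne q$, and predictions $a_*\supseteq\{p,q\}$ and $a_f\ni f$ for $f\in F$. All these predictions should have finite loss on $F\cup\{p,q\}$.

If two distinct ordinary labels are compatible, take them as $p,q$, and take any fork without guards. All the labels involved are then ordinary.

Otherwise, some critical label $p$ is compatible with two ordinary labels, and these two form a fork $F$. Choose $a_f\supseteq\{f,p\}$ for $f\in F$. Let $q\in F$ and $a_*=a_q$.

**Hypothesis class.** The instances are the strings in $F^{<d}$, and the hypotheses are indexed by $b\in F^d$. Set $h_b(v)=b_{|v|+1}$ when $v\prec b$. Fill in all other values using Lemma 7.3, with $2d\le n=O(d)$. The class has an $F$-tree of depth $d$, so $M_{\rm std}\ge d$.

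**Algorithm.** Associate an expert with each $b$. On instance $v$, it recommends $a_{b_{|v|+1}}$ if $v\prec b$, and $a_*$ otherwise. The target's expert never errs.

Given a set of experts, the learner follows a most popular recommendation and discards the experts that err. It runs this procedure twice. On the first $n$ instances, it uses one expert for each distinct sequence of recommendations on those instances. Afterwards, it uses the experts whose hypotheses agree with the first $n$ labels.

**Analysis.** Each mistake removes at least a $1/(|F|+1)$ fraction of the experts.

On the first $n$ instances, an expert is determined by the longest of these instances that is a prefix of $b$, if any, together with the next symbol of $b$. So the first run has at most $n|F|+1$ experts.

Each $b$ has at most $d\le n/2$ prefixes among these instances. By Lemma 7.3, the second run has fewer than $n$ experts. The total loss is $O(\log n)=O(\log d)$. $\square$

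### 7.3 Proof of Item 2: A Cubic Gap

Call the two incompatible ordinary labels $0$ and $1$. Let $p\ne q$ be covered by a prediction $a_*$.

**Hypothesis class.** Let $k=\lceil d^{1/3}\rceil$, and let $\mathcal H_0\subseteq\{0,1\}^{\mathcal X_0}$ be the class of Theorem 7.1 for $e=k^2$.

A *block* is a string $z\in\mathcal H_0^{<k}$. The instances are pairs $(z,x)$ with $x\in\mathcal X_0$, and the hypotheses are indexed by $b\in\mathcal H_0^k$. Set

$$
h_b(z,x)=b_{|z|+1}(x)\qquad\text{when }z\prec b.
$$

Fill in all other values using Lemma 7.3, with $2k\le n=O(k^3)$.

A standard adversary forces $k^2$ mistakes in the empty block, fixes a consistent $b_1$, and continues in the block $(b_1)$. Repeating this gives $M_{\rm std}\ge k^3\ge d$.

**Algorithm.** Call a block *true* if it is a prefix of the target. We describe a subroutine for a stretch of the sequence. Its input is a set $Z$ of blocks that contains every true block occurring in that stretch.

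A block becomes *confirmed* when one of its instances receives a label outside $\{p,q\}$. Every confirmed block is true. Let $z^*$ be the longest confirmed block. Let $Z'$ consist of the members of $Z$ that properly extend $z^*$ and whose next entry agrees with all labels seen in $z^*$.

On instance $(z,x)$, the subroutine applies the first relevant rule.

1. If $z$ is not confirmed, predict $a_*$.
2. If $z\prec z^*$, cover the known label $z^*_{|z|+1}(x)$.
3. If $z=z^*$ and $Z'\ne\varnothing$, cover the majority value of $z'_{|z|+1}(x)$ over $z'\in Z'$.
4. Otherwise, follow the transductive learner for $\mathcal H_0$, started once on the remaining instances of block $z^*$ in the stretch.

The learner first runs the subroutine until the $n$-th distinct block has appeared and its first instance has been labeled, or until the sequence ends. Here $Z$ is the set of blocks in that stretch. It then runs the subroutine on the rest of the sequence, with $Z$ the set of proper prefixes of all $b$ that are still consistent.

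**Analysis.** No critical label is missed. Rule 1 covers $p$ and $q$, and the other rules apply only in true blocks, where labels are ordinary.

Each mistake under rule 1 confirms a new true block, so there are at most $k$ of them. Rule 2 makes no mistakes.

The set $Z'$ never grows, even when $z^*$ changes. Indeed, the new value of $z^*$ is true, so its extensions agree with the labels seen in the old one. Each mistake under rule 3 at least halves $Z'$. There are thus at most $1+\log|Z|$ such mistakes.

Once $Z'$ is empty, no longer true block belongs to $Z$, and $z^*$ never changes again. Rule 4 is therefore used in a single block and costs $O(k)$.

Each run costs $O(k+\log|Z|)$ in total. In the first run, $|Z|\le n$. For the second, apply Lemma 7.3 to the first instance of each of the first $n$ blocks. Every $b$ has at most $k\le n/2$ prefixes among these blocks. So fewer than $n$ hypotheses remain, and $|Z|<nk$. The total loss is $O(k)=O(d^{1/3})$. $\square$

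### 7.4 Proof of Item 3: A Doubly Exponential Gap

Let $N=F\cup\{w\}$ be the fork, with guard $w$. For each $y\in N$, minimality gives a prediction $a_{-y}\supseteq N\setminus\{y\}$. Name two of the branches $0$ and $1$.

If $w$ is compatible with three ordinary labels, let $\gamma$ be one of them outside $\{0,1\}$. Otherwise let $\gamma=1$. In both cases $\{\gamma,w\}$ is covered.

#### 7.4.1 Hypothesis Class

**Claim 7.4.** *There is a matrix $G:\{0,\dots,d\}^2\to\{0,1,\gamma\}$, with $\gamma$ on the diagonal, such that:*

- *(G1) for any $s$ rows, fewer than $s$ columns equal $\gamma$ in all of them;*
- *(G2) for any $t$ rows, each pattern on those rows is shared by fewer than $t$ columns.*

*If $\gamma\ne1$, then $\gamma$ occurs only on the diagonal, $s=2$ and $t=O(\log d)$. If $\gamma=1$, then $s+\log t=O(\sqrt{\log d})$.*

*Proof.* Let $L=\log(d+1)$. An $r\times r$ submatrix has at least $r(r-1)$ entries off the diagonal of $G$.

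If $\gamma\ne1$, choose the off-diagonal entries independently and uniformly from $\{0,1\}$. Then (G1) holds with $s=2$. For $t=\lceil2L\rceil+3$, property (G2) fails with probability at most $2^{2Lt}3^t2^{-t(t-1)}<1$.

If $\gamma=1$, let $k=\lceil\sqrt L\rceil$. Make each off-diagonal entry $1$ with probability $2^{-k}$ and $0$ otherwise, independently. Put $s=2k+2$ and $t=1+2^k\lceil2L+3\rceil$. The two failure probabilities are at most

$$
2^{2Ls}\,2^{-ks(s-1)}\le 2^{-ks}
\qquad\text{and}\qquad
2^{2Lt}\,2^t(1-2^{-k})^{t(t-1)}\le2^{-2t}.
$$

Their sum is less than $1$. $\square$

Both the instances and the hypotheses are indexed by the nodes of the tree $F^{\le d}$. The *level* of a node is its length. Define

$$
h_u(v)=\begin{cases}
w & v=u,\\
u_{|v|+1} & v\prec u,\\
v_{|u|+1} & u\prec v,\\
G(|v|,|u|) & u,v\text{ incomparable}.
\end{cases}
$$

The first two lines give an $N$-tree of depth $d$, so $M_{\rm std}\ge d$.

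Call a set $Z$ of nodes a *clique of color $c$* if $h_u(v)=c$ for all distinct $u,v\in Z$. Each level is a clique of color $\gamma$.

Each root-to-leaf path is a union of $|F|$ cliques. To see this, group its internal nodes by the direction in which the path leaves them, and add the leaf to any group. The second and third lines of the definition make each group a clique.

#### 7.4.2 Algorithm

Suppose first that a label outside $F$ appears. If it is $w$, the target is identified. Otherwise it is $\gamma\notin F$, which identifies the target's level. Later labels then lie in $\{\gamma,w\}$ on that level and in $F$ elsewhere, and both sets are covered. In either case the learner makes no further mistakes. It remains to describe and count the rounds before such a label appears.

Call a node $u$ *live* if $h_u$ agrees with the labels seen so far. If the current instance $v$ is not live, its label cannot be $w$, and the learner predicts $a_{-w}$. If $v$ is live, the learner predicts $a_{-f}$ for some $f\in F$. Thus it never misses $w$, and a label in $F$ causes a mistake only if $v$ is live and the label is $f$.

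To choose $f$, the learner *opens* certain sets of nodes as play proceeds. It assigns each live instance to one open set containing it. There are two kinds of sets.

- **A clique of color $c$.** Choose $f\ne c$. After one mistake, no node of the clique is live. The clique costs at most one mistake.
- **A small set $Z$.** Choose the $f\in F$ given to $v$ by the fewest live members of $Z$. A mistake at least halves the number of live members. The set costs at most $1+\log|Z|$ mistakes.

Opening a path means opening its $|F|$ cliques.

#### 7.4.3 Analysis

**Claim 7.5.** *The learner can cover every live instance by opening at most $2s$ levels, $s+4$ paths, and four small sets of size at most $2t$.*

*Proof.* Call an instance *first*, *second* or *late* according to whether zero, one or more earlier instances have the same level.

*Late instances.* When a live late instance arrives in a level that is not open, open that level. Do this until $s$ levels $i_1,\dots,i_s$ have been opened. At that moment, also open

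- a path through the first instance of each of these levels, and
- every level $j$ such that $G(i_a,j)=\gamma$ for all $a\le s$.

By (G1), this adds fewer than $s$ levels. We show that every node that is still live is now covered.

Let $v,v'$ be the first two instances of level $i_a$. A third node of that level was live after they were labeled, so both received the label $\gamma$. Let $u$ be a live node that is not on the open path through $v$. Either $u$ is incomparable with $v$, or $u$ extends $v$ and is incomparable with $v'$. In both cases $G(i_a,|u|)=\gamma$. So a live node outside all $s$ paths lies in an open level.

*First instances.* These have distinct levels. Order the leaves lexicographically, and view each node as the interval of leaves below it. Two nodes are comparable exactly when their intervals meet.

Say that a set of nodes is *separated at the leaf $\lambda$* if it contains a set $B_1$ of $t$ nodes ending at or before $\lambda$, and a set $B_2$ of $t$ nodes beginning after $\lambda$.

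If a set $U$ is not separated at any leaf, then all but at most $2t-2$ of its nodes lie on one path. This is clear when $|U|<t$. Otherwise, let $\lambda$ be the first leaf by which $t$ intervals of $U$ have ended. Fewer than $t$ intervals end before $\lambda$, and fewer than $t$ begin after it. The rest contain $\lambda$.

Let $U$ be the longest initial segment of the sequence of first instances that is not separated. The learner knows $U$ in advance. At the start, it opens one path and one small set that together cover $U$ and the next first instance, if there is one.

Once that next instance is labeled, the labeled first instances are separated at some leaf $\lambda$ by sets $B_1$ and $B_2$. A node off the path to $\lambda$ lies entirely before or entirely after $\lambda$. It is therefore incomparable with all of $B_2$ or with all of $B_1$.

If a live node $u$ is incomparable with all of $B_i$, then $G(|v|,|u|)$ equals the observed label of $v$ for each $v\in B_i$. These $t$ instances have distinct levels. By (G2), fewer than $t$ values of $|u|$ are possible for each $i$.

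So every live node lies on the path to $\lambda$ or in one of fewer than $2t$ known levels. Each level has at most one first instance. The learner opens the path to $\lambda$ and the small set of first instances of these levels.

*Second instances.* These also have distinct levels, and the same procedure uses two more paths and two more small sets. $\square$

Counting also the round in which a label outside $F$ first appears, the total loss is at most

$$
1+2s+(s+4)|F|+4(1+\log 2t)=O(s+\log t).
$$

Claim 7.4 now gives both bounds in item 3. $\square$

### 7.5 Proof of Item 4: An Unbounded Gap

Let $N=F\cup W$ be the fork, where $W$ is its set of guards. Again choose predictions $a_{-y}\supseteq N\setminus\{y\}$. Since $|W|\ge2$ and $|F|\ge2$, there is a nonconstant map $c:W\to F$.

**Hypothesis class.** The instances are all finite strings over $F$. For each such string $u$ and each $w\in W$, let

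$$
h_{u,w}(v)=\begin{cases}w & v=u,\\ u_{|v|+1} & v\prec u,\\ c(w) & \text{otherwise}.\end{cases}
$$

There are $N$-trees of every depth, so $M_{\rm std}=\infty$.

**Algorithm.** Let the sequence be $v_1,\dots,v_n$. Call round $i$ *exposed* if every earlier instance is a prefix of $v_i$. Round 1 is exposed. Let $z$ be the instance of the last exposed round.

The only hypothesis that gives $v_i$ the label $w\in W$ is $h_{v_i,w}$. If it has been refuted for some $w$, the learner predicts $a_{-w}$ and incurs no loss. This always applies in a round that is not exposed, because the hypotheses $h_{v_i,w}$ then disagree with one another on an earlier instance.

In any other round, $v_i$ is a prefix of $z$. The learner predicts $a_{-f}$ for some $f\in F$, choosing $f\ne z_{|v_i|+1}$ when $v_i\ne z$. This prediction covers every guard.

**Analysis.** Suppose the learner errs in round $i$, so the label is $f$. Every later exposed round $j$ has $v_i\prec v_j\preceq z$. Hence

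$$
h_{v_j,w}(v_i)=z_{|v_i|+1}\ne f\qquad\text{for all }w\in W.
$$

These hypotheses are all refuted, and the learner never errs again. $\square$

## 8 Proof of the Main Results

*Proof of Theorem 2.* Let $M_{\rm std}(\mathcal H)\ge d\ge1$. Lemma 5.3 gives a conflict tree of depth $d$ and an $N$-tree of depth $\Omega(d)$. If $N$ has one branch, then $M_{\rm tr}(\mathcal H)=\Omega(d)$ by Theorem 6.1(1). For the lower bounds in lines 2–5 we may therefore assume that $N$ is a fork.

*Line 1.* The whole conflict tree is a path, which can be announced in advance. So $M_{\rm tr}=M_{\rm std}$ for every class. The class of all functions from $d$ instances to one conflict has value exactly $d$.

*Line 2.* Every fork is a pair of ordinary labels. Apply Theorem 6.1(4) for the lower bound, and Theorem 7.1 on such a pair for the upper bound.

*Line 3.* Distinct ordinary labels are incompatible, so again every fork is a pair of ordinary labels. Since line 2 fails, some two distinct labels are compatible. Apply Theorems 6.1(5) and 7.2(2).

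*Line 4.* Since line 3 fails, some label is compatible with two distinct ordinary labels. Apply Theorems 6.1(2) and 7.2(1).

*Line 5.* Every fork has at most one guard, and some fork has exactly one. Apply items 2 and 3 of Theorem 6.1, and Theorem 7.2(3).

*Line 6.* The root of the conflict tree forces one mistake. Theorem 7.2(4) gives the matching class. $\square$

*Proof of Theorem 1.* When $\mathcal C=\varnothing$, a conflict exists and every conflict is a fork without guards. If no two distinct labels are compatible, line 2 applies. Otherwise some label is compatible with itself and with another ordinary label, and line 4 applies. $\square$
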